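# Coded Hard Instances and the Round Complexity of Locally Private Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local differential privacy (LDP) lets a server train a model on records that it never sees, but the known sample-efficient protocols for convex learning take many rounds. One round is known to be insufficient, and Dagan and Feldman (STOC 2020) asked whether a few rounds suffice. This paper shows that they do not. We give each client a random encoding of a hard problem. The encoding preserves the learning objective, yet a protocol can decode only one piece of it per round. In high dimension, reaching excess risk $\alpha$ takes $\Theta(1/\alpha)$ rounds for Lipschitz convex losses and $\Theta(\min\{1/\alpha,\sqrt{\beta/\alpha}\})$ rounds for $\beta$-smooth ones, unless the number of clients is exponential. The lower bound holds for arbitrary fully interactive protocols, under either a privacy or a communication constraint. A second code, built from Gaussian noise and a make-up term, shows that polynomially many clients require polynomially many rounds even for support vector machines, logistic regression, and proper learning of large-margin halfspaces.

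## I. Introduction

In the local model of differential privacy [1], every client randomizes its messages before they reach the server. Convex risk minimization is possible in this model, since noisy gradient descent reaches excess risk $\alpha$ in dimension $d$ with $O(d/(\varepsilon^2\alpha^2))$ clients [2]. However, every gradient step costs a round of communication, and each round must wait for slow devices.

Smith, Thakurta, and Upadhyay [3] therefore asked how much interaction is necessary. One-round protocols were developed in [3]–[5], and limits of one-round classification were proved in [6]. The closest work to ours is by Dagan and Feldman [7]. They showed that one round requires $\exp(\Omega(\min\{d^{0.16},\alpha^{-0.19}\}))$ clients for a convex linear model. They left open whether convex optimization and linear classification can be solved in a small number of rounds. They also noted that fully interactive protocols can be stronger than statistical query algorithms [8], so their reduction does not cover such protocols.

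Multi-round lower bounds are known when the algorithm sees the loss through a local or proximal oracle, or obeys a span restriction [3], [9]–[12]. These do not settle the question, because a client knows its entire loss function and may privatize any statistic of it. In the usual hard instances, clients can simply report the hidden directions. To our knowledge, even two unrestricted rounds had not been ruled out.

Our construction resembles the stochastic coded federated learning scheme of Sun et al. [13]. There, a dataset is replaced by a noisy random linear combination of its rows, and a make-up term cancels the resulting bias. The coded data thus define the same learning problem while concealing the original data. In [13], this protects the clients from the server. We use random encodings to conceal a hard instance *from the clients themselves*.

In this paper, we construct two such coded instances and obtain the following results.

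- For general convex losses, every $r$-round LDP protocol with $n$ clients has excess risk $\Omega(\min\{1/r,\beta/r^2\})$ once $d\gtrsim r^3(\varepsilon+\log(2nr))$. Accelerated gradient descent attains this rate.
- For linear models with margin $\gamma$, a protocol with $\gamma^{-K}$ clients and constant $\varepsilon$ needs $\gamma^{-\Omega(1/K)}/\log(1/\gamma)$ rounds, up to a constant factor, to output an accurate weight vector.

Several ingredients are borrowed. Splitting a chain into odd and even links follows [10], [11]. Bounding a test by average correlations is a statistical query technique [14], and hiding a direction by matching Gaussian moments follows [15]. Our round-by-round argument is in the spirit of pointer chasing [16]. The upper bound combines known methods [2], [12], [17]. The new parts are the coded instances and the lower bounds against unrestricted protocols.

## II. System Model

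### A. Distributed Convex Learning

There are $n$ clients holding independent records $Z_1,\dots,Z_n\sim P$. We write $Ph=\mathbb E_{Z\sim P}h(Z)$. The loss $f(\cdot\,;z):\mathbb R^d\to\mathbb R$ is convex, $1$-Lipschitz, and $\beta$-smooth, where $\beta=\infty$ means that no smoothness is assumed. The server outputs a vector $\hat w$ in the Euclidean unit ball, whose excess risk is
$$F(\hat w)-\min_{\|w\|\le1}F(w),\qquad F(w)\triangleq\mathbb E f(w;Z).$$

In linear classification, a record is a pair $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$. The distribution has margin $\gamma$ if some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely. The error of $w$ is $\Pr[y\langle w,x\rangle\le0]$.

### B. Communication and Privacy Models

A protocol starts from a public random seed $\Pi_0$. In round $s=1,\dots,r$, each client sends a possibly empty message from a countable set. The message may depend on the client's record, its private coins, and the whole earlier transcript $\Pi_{s-1}$. The output is a function of $\Pi_r$. A client may speak in every round, and computation is unrestricted.

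Let $q_i(\pi_s|z)$ be the probability that client $i$, holding $z$ and shown the prefixes of $\pi_s$, sends its messages in $\pi_s$. It depends only on $z$, on $\pi_{s-1}$, and on that client's last message. Given the seed,
$$\Pr[\Pi_s=\pi_s\mid z_1,\dots,z_n]=\prod_{i=1}^n q_i(\pi_s|z_i).\tag{1}$$

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-LDP* if $\Pr_{\mathbf z}[\Pi_r\in E]\le e^\varepsilon\Pr_{\mathbf z'}[\Pi_r\in E]+\delta$ for all events $E$ and all datasets $\mathbf z,\mathbf z'$ that differ in one record. It is a *$b$-bit protocol* if each client sends at most $b$ bits in total, with message lengths determined by the earlier transcript.

The next definition will cover both constraints.

**Definition 2.** Let $\Lambda\ge1$. A protocol is *$(\Lambda,\omega)$-limited* if each client has a reference strategy that ignores its record, with probabilities $\bar q_i$, such that for every dataset $\mathbf z$ and all $i,s$,
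$$\Pr_{\mathbf z}\big[q_i(\Pi_s|z_i)>\Lambda\,\bar q_i(\Pi_s)\big]\le\omega .$$

## III. Coded Hard Instances

This section describes a hidden chain and two ways to encode it.

### A. The Hidden Chain

Let $R=r+1$, and take disjoint blocks $0,\dots,R$ of $m$ coordinates each. The unit vector $a_t$ is supported on block $t$ and has entries $\pm1/\sqrt m$. The vector $a_0$ is fixed and public, while $\theta=(a_1,\dots,a_R)$ is uniformly random. The *links* of the chain are
$$v_t\triangleq(a_{t-1}-a_t)/\sqrt2,\qquad t=1,\dots,R.$$
Let $V_t$ be the set of vectors supported on blocks $t-1,t$ with entries $\pm1/\sqrt{2m}$. For $t\ge2$, the link $v_t$ is uniform on $V_t$ and independent of $a_1,\dots,a_{t-2}$.

A *code* consists of a distribution $Q_v$ for each possible link $v$, together with a blank distribution $Q_\emptyset$. Each code below defines a record distribution $P_\theta$. We write $P^{(s)}$ for the distribution obtained by using $Q_\emptyset$ in place of $Q_{v_t}$ for all $t>s$. Thus $P^{(s)}$ depends only on $a_1,\dots,a_s$, and $P^{(R)}=P_\theta$.

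### B. Coded Data for Convex Losses

Fix an integer $\ell<2m$, and let $[v]\in\mathbb F_2^{2m}$ be the sign pattern of $v\in V_t$. In the *binary code*, $Q_v$ is the law of $(G,G[v])$, where $G$ is uniform in $\mathbb F_2^{(2m-\ell)\times2m}$. Under $Q_\emptyset$, the second component is uniform and independent of $G$.

A record $z$ consists of a uniform parity $p\in\{0,1\}$ and independent draws $(G_t,c_t)\sim Q_{v_t}$ for all $t\in\{1,\dots,R\}$ of that parity. Set $\rho=1/\sqrt{R+1}$ and $\tau=\rho/(4R)$. Let $K(z)$ be the set of all $w$ such that
$$\langle v,w\rangle\le\tau\quad\text{for all } t\equiv p \ (\mathrm{mod}\ 2)\text{ and all } v\in V_t \text{ with } G_t[v]=c_t,$$
and, if $p=0$, also $\langle a_0,w\rangle\ge\rho$. The client thus enforces every link consistent with its coded data, and the slack $\tau$ absorbs the false ones.

The set $K(z)$ is closed and convex. It contains $0$ if $p=1$, and $\rho a_0$ if $p=0$. The loss is
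$$f(w;z)\triangleq H\big(\operatorname{dist}(w,K(z))\big),\qquad H(u)\triangleq\begin{cases}\beta u^2/2,&u\le1/\beta,\\ u-1/(2\beta),&u>1/\beta,\end{cases}\tag{2}$$
with $H(u)=u$ for $\beta=\infty$. This is the Moreau envelope of a distance function, so it is convex, $1$-Lipschitz, and $\beta$-smooth.

### C. Coded Data for Linear Models

In a linear model, a record carries only one constraint. We therefore plant a link rarely, as a noisy multiple of itself, and cancel its low-order moments.

Fix an odd integer $k\ge1$ and a gain $g$ with $g\ge\sqrt k$ and $g^4\le m/8$. Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and set
$$\kappa\triangleq\frac{1}{6(4g^2)^k},\qquad T(u)\triangleq\sum_{j=0}^k\frac{g^j}{j!}\mathrm{He}_j(u),\qquad L(u)\triangleq1+\kappa e^{gu-g^2/2}-\kappa T(u).\tag{3}$$
In the *Gaussian code*, $Q_\emptyset=\mathcal N(0,I_{2m})$ on the two blocks of the link, and $Q_v$ has density $L(\langle v,\tilde x\rangle)$ with respect to $Q_\emptyset$. The three terms of $L$ represent pure noise, the noisy link $\mathcal N(gv,I)$, and a make-up term. Lemma 2 shows that this is a probability density.

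Add one bias coordinate, written first, and fix an offset $\lambda>0$. To generate a record, draw $t$ uniformly from $\{0,\dots,R\}$ and set
$$\zeta=(-1,a_0)\ \text{ if } t=0,\qquad \zeta=(\lambda,-\tilde x)\ \text{ with }\tilde x\sim Q_{v_t}\ \text{ if } t\ge1.\tag{4}$$
The record is $(y\zeta/\|\zeta\|,\,y)$ for an independent uniform sign $y$. A vector $w$ classifies it correctly exactly when $\langle w,\zeta\rangle>0$.

## IV. Theoretical Analysis

### A. Leakage Analysis

We first relate the constraints of Section II to Definition 2. We then show that the codes hide the links from any fixed test (Lemma 3), and hence that a protocol learns at most one link per round (Lemma 4).

**Lemma 1.** *An $(\varepsilon,\delta)$-LDP protocol is $(2e^\varepsilon,2\delta)$-limited. A $b$-bit protocol is $(2^b,0)$-limited.*

*Proof.* For LDP, let $\bar q_i=q_i(\cdot|z_0)$ for a fixed record $z_0$. Let $E$ be the event in Definition 2, and let $\mathbf z'$ be $\mathbf z$ with $z_i$ replaced by $z_0$. By (1), $\Pr_{\mathbf z'}[E]\le\Pr_{\mathbf z}[E]/(2e^\varepsilon)$. Privacy then gives $\Pr_{\mathbf z}[E]\le\Pr_{\mathbf z}[E]/2+\delta$. For a $b$-bit protocol, the reference strategy sends uniform bits, so that $\bar q_i\ge2^{-b}$. ∎

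**Lemma 2.** *In the Gaussian code, $Q_v$ is a probability distribution with the following properties.*

1. *As measures, $Q_v\ge\frac12\mathcal N(0,I)$ everywhere, and $Q_v\ge\kappa\,\mathcal N(gv,I)$ on $\{|\langle v,\tilde x\rangle|\le3g\}$.*
2. *The component of $\tilde x$ orthogonal to $v$ is standard Gaussian, and $\Pr[\|\tilde x\|>3\sqrt m]\le7e^{-m/8}$.*

*Proof.* Let $N\sim\mathcal N(0,1)$. The Hermite generating function gives
$$L(u)-1=\kappa\sum_{j>k}\frac{g^j}{j!}\mathrm{He}_j(u),\tag{5}$$
so $\mathbb EL(N)=1$.

For $|u|\le3g$ and $j\le k$, we have $|\mathrm{He}_j(u)|=|\mathbb E(u+\mathrm iN)^j|\le(|u|+\sqrt j)^j\le(4g)^j$. Hence $\kappa|T(u)|\le e/6<1/2$.

For $|u|>3g$, apply Taylor's theorem to $\psi(s)=e^{su-s^2/2}$, whose $j$-th derivative is $\mathrm{He}_j(u-s)\psi(s)$. It shows that $L(u)-1$ has the sign of $\mathrm{He}_{k+1}(u-s)$ for some $s\in(0,g)$. This polynomial has even degree and all its zeros lie in $[-2\sqrt k,2\sqrt k]$, whereas $|u-s|>2g\ge2\sqrt k$. Thus $L(u)\ge1$, which proves positivity and item 1.

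The density ratio depends only on $u=\langle v,\tilde x\rangle$, so the orthogonal component is standard Gaussian. Its norm exceeds $2\sqrt m$ with probability at most $e^{-m/8}$. Moreover, $\kappa^2\mathbb ET(N)^2\le\kappa^2eg^{2k}\le1$ and $g\le\sqrt m/2$. By (3) and Cauchy–Schwarz,
$$\Pr[|u|>\sqrt m]\le\Pr[|N|>\sqrt m]+\Pr[|N+g|>\sqrt m]+\Pr[|N|>\sqrt m]^{1/2}\le6e^{-m/8}.$$
Item 2 follows. ∎

**Lemma 3.** *For every $s\in\{1,\dots,R\}$, all fixed $a_1,\dots,a_{s-1}$, and every fixed test $h$ with values in $[0,1]$,*
$$\mathbb E_{a_s,\dots,a_R}\big|P_\theta h-P^{(s)}h\big|\le\eta,$$
*where $\eta=R\,2^{-\ell/2}$ for the binary code and $\eta=(g^2/\sqrt{2m})^{k/2}$ for the Gaussian code.*

*Proof.* First consider one uniform link $v$, with an independent copy $v'$. Let $D_v=dQ_v/dQ_\emptyset-1$ and $\Gamma(v,v')=\langle D_v,D_{v'}\rangle$, with the inner product of $L^2(Q_\emptyset)$. For a test $h'$ with values in $[0,1]$, let $\sigma_v$ be the sign of $\langle h',D_v\rangle$. Then
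$$\mathbb E_v|Q_vh'-Q_\emptyset h'|=\langle h',\mathbb E_v\sigma_vD_v\rangle\le\|\mathbb E_v\sigma_vD_v\|\le\sqrt{\mathbb E|\Gamma(v,v')|}.\tag{6}$$

For the binary code, $\Gamma(v,v')=2^{2m-\ell}\Pr_G[G[v]=G[v']]-1$. This vanishes unless $v=v'$, so $\mathbb E|\Gamma|\le2^{-\ell}$.

For the Gaussian code, (5) and Hermite orthogonality give $\Gamma=\kappa^2\sum_{j>k}g^{2j}\langle v,v'\rangle^j/j!$. Khintchine's inequality gives $\mathbb E|\langle v,v'\rangle|^j\le(j/(2m))^{j/2}$. Since $j^{j/2}\le j!$ and $g^2/\sqrt{2m}\le1/2$,
$$\mathbb E|\Gamma|\le\sum_{j>k}\big(g^2/\sqrt{2m}\big)^j\le\big(g^2/\sqrt{2m}\big)^k .$$

Now write $P_\theta-P^{(s)}=\sum_{t>s}(P^{(t)}-P^{(t-1)})$. In the $t$-th term, condition on $a_1,\dots,a_{t-2}$. These include the fixed vectors, and $v_t$ remains uniform.

For the binary code, the other non-blank links in a record containing link $t$ have indices at most $t-2$. Integrating out the rest of the record therefore leaves a test that does not depend on $v_t$, and (6) bounds the term by $2^{-\ell/2}$. For the Gaussian code, link $t$ appears alone and with probability $1/(R+1)$, so (6) bounds the term by $\eta/(R+1)$. Summing over $t$ proves both claims. ∎

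**Lemma 4.** *Run a $(\Lambda,\omega)$-limited $r$-round protocol on records from $P_\theta$, with $\theta$ uniform. There is a coupled transcript $\tilde\Pi_r$, independent of $a_R$, such that*
$$\Pr[\Pi_r\ne\tilde\Pi_r]\le nr\big(\omega+2\sqrt{\Lambda\eta}\big).$$

*Proof.* The proof is given in the Appendix. ∎

### B. Convergence Analysis

Lemma 4 says that the last block stays hidden. The next theorem turns this into a bound on the excess risk.

**Theorem 1.** *Let $r\ge1$ and $\beta\in(0,\infty]$, and suppose that*
$$d\ge5000\,r^3\log_2(6nr\Lambda),\qquad\omega\le\frac1{8nr}.$$
*There is a convex, $1$-Lipschitz, $\beta$-smooth loss, depending only on $(d,r,\beta)$ and with records of $O(d^2)$ bits, for which the following holds. Every $(\Lambda,\omega)$-limited $r$-round protocol has a distribution on which, with probability at least $1/2$, its excess risk is at least*
$$\frac1{2500}\min\Big\{\frac1r,\frac\beta{r^2}\Big\}.$$

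*Proof.* Use the loss (2) with $\ell=\lfloor d/(768r^3)\rfloor$ and $m=64R^2\ell$. Then $(R+1)m\le d$ and $2^\ell\ge(6nr\Lambda)^6$. Let $\Delta=1/(8(R+1))\ge1/(24r)$.

*A good point exists.* The unit vector $w^*=\rho\sum_{t=0}^Ra_t$ satisfies $\langle a_0,w^*\rangle=\rho$ and $\langle v_t,w^*\rangle=0$. By Hoeffding's inequality, the fraction of $v\in V_t$ with $\langle v,w^*\rangle>\tau$ is at most $\exp(-\tau^2m/(2\rho^2))=e^{-2\ell}$. Each such $v$ differs from $v_t$, so it satisfies $G_t[v]=c_t$ with probability $2^{\ell-2m}$. A union bound gives
$$\Pr[w^*\notin K(Z)]\le R\,2^\ell e^{-2\ell}\le R\,2^{-\ell}.$$
The distance from $w^*$ to $K(Z)$ is at most $2$, and $H(u)/u^2$ is nonincreasing. Therefore
$$F(w^*)\le R\,2^{-\ell}\cdot\frac4{\Delta^2}H(\Delta)\le\frac12H(\Delta).\tag{7}$$

*A good point must be correlated with $a_R$.* Suppose that $\langle a_R,w\rangle\le\rho/4$. Let $u_0=(\rho-\langle a_0,w\rangle)_+$ and $u_t=(\langle v_t,w\rangle-\tau)_+$ for $t\ge1$. Telescoping along the chain gives
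$$\frac{3\rho}4\le\rho-\langle a_R,w\rangle\le\sqrt2\sum_{t=0}^Ru_t+\sqrt2R\tau .$$
Hence $\sum_tu_t\ge\rho/4$, and $\|u\|\ge\rho^2/4=2\Delta$.

The families $\{a_0,v_2,v_4,\dots\}$ and $\{v_1,v_3,\dots\}$ are each orthonormal, and $K(z)$ enforces the true constraints of its parity. Thus $\operatorname{dist}(w,K(z))\ge(\sum_{t\equiv p}u_t^2)^{1/2}$. The average of this bound over $p$ is at least $\|u\|/2\ge\Delta$, so Jensen's inequality gives $F(w)\ge H(\Delta)$. By (7), the excess risk of $w$ is at least
$$\frac{H(\Delta)}2\ge\frac{\min\{\Delta,\beta\Delta^2\}}4\ge\frac1{2500}\min\Big\{\frac1r,\frac\beta{r^2}\Big\}.$$

*The output is not correlated with $a_R$.* Here $\eta\le2r(6nr\Lambda)^{-3}$, so the bound in Lemma 4 is at most $1/8+1/4$. The output $\tilde w$ computed from $\tilde\Pi_r$ is independent of $a_R$. Chebyshev's inequality gives
$$\Pr[\langle a_R,\tilde w\rangle>\rho/4]\le16(R+1)/m\le1/8 .$$
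Hence $\langle a_R,\hat w\rangle\le\rho/4$ with probability at least $1/2$. This holds on average over $\theta$, and so it holds for some $\theta$. ∎

Standard methods attain the same dependence on $r$.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $n\ge r$. For every convex, $1$-Lipschitz, $\beta$-smooth loss, there is an $r$-round, one-bit, $(\varepsilon,0)$-LDP protocol with expected excess risk*
$$O\Big(\min\Big\{\frac1r,\frac\beta{r^2}\Big\}+\sqrt{\frac d{n\varepsilon^2}}\Big).$$

*Proof.* We use the following result of Lan [17]. For a convex $\beta'$-smooth function on the unit ball, accelerated stochastic approximation with $r$ unbiased gradient estimates of variance at most $\sigma^2$ has expected error $O(\beta'/r^2+\sigma/\sqrt r)$.

If $\beta>r$, replace the loss by $\min_u\{f(u;z)+\frac r2\|u-w\|^2\}$. This function is convex, $1$-Lipschitz, $r$-smooth, and within $1/(2r)$ of $f$. We may thus take $\beta'=\min\{\beta,r\}$.

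Each round uses $\lfloor n/r\rfloor$ new clients. A client with gradient $\nabla$ receives its own public vector $N\sim\mathcal N(0,I_d)$. It sends a sign $S$ with mean $\tanh(\varepsilon/2)\|\nabla\|\operatorname{sign}\langle\nabla,N\rangle$, which is $(\varepsilon,0)$-private. The vector $\sqrt{\pi/2}\,SN/\tanh(\varepsilon/2)$ is unbiased for $\nabla$ and has second moment at most $8d/\varepsilon^2$. Averaging within a round gives $\sigma^2=O(dr/(n\varepsilon^2))$, and the claim follows. ∎

**Remark 1 (Round-accuracy tradeoff).** Let $r^*=\min\{1/\alpha,\sqrt{\beta/\alpha}\}\ge1$. By Theorem 2, $O(r^*)$ rounds and $O(d/(\varepsilon^2\alpha^2))$ clients suffice for expected excess risk $\alpha$. By Theorem 1 and Lemma 1, an $(\varepsilon,\delta)$-LDP protocol with $\delta\le1/(16nr)$ that achieves this in $r<r^*/5000$ rounds needs
$$n>\frac{2^{d/(5000r^3)}}{12\,r\,e^\varepsilon}.$$
The round complexity in high dimension is therefore $\Theta(r^*)$. The same lower bound holds for $b$-bit protocols, with $2^b$ in place of $2e^\varepsilon$.

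### C. Analysis of Linear Models

The loss (2) is not a linear model. We now use the Gaussian code to show that linear models also need polynomially many rounds.

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$, $d\ge\gamma^{-2}$, $1\le r\le\gamma^{-1/20}$, and $\omega\le1/(8nr)$. Suppose that a $(\Lambda,\omega)$-limited $r$-round protocol outputs, on every distribution with margin $\gamma$, a vector with error at most $\gamma$ with probability at least $2/3$. Then*
$$\ln(8nr\Lambda)\ge\frac{\ln^2(1/\gamma)}{128\,\ln\big(96\,r\ln(1/\gamma)\big)}.$$

*Proof.* Let $D=\ln(1/\gamma)$, and use the instance (4) with
$$m=\lfloor1/\gamma\rfloor,\qquad\lambda=8D,\qquad g=3R\lambda .$$
Let $k$ be the largest odd integer not exceeding $D/(4\ln(2g))$. For small $\gamma_0$ we have $2g\le\gamma^{-1/16}$. Hence the conditions of Section III-C hold, and
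$$\frac D{8\ln(2g)}\le k\le D,\qquad\kappa\ge\frac{\sqrt\gamma}6,\qquad\eta\le\gamma^{k/8}.\tag{8}$$

*The instance nearly has margin $\gamma$.* Call a draw regular if $t=0$, or if $\|\tilde x\|\le3\sqrt m$ and $\langle\tilde x,a_{t-1}+a_t\rangle\le\lambda/4$. The vector $a_{t-1}+a_t$ is orthogonal to $v_t$, so this inner product is $\mathcal N(0,2)$. By Lemma 2, a draw is irregular with probability at most
$$e^{-\lambda^2/64}+7e^{-m/8}\le2e^{-D^2}\triangleq p_0 .$$
Let $w^\circ=(\frac12,\sum_ta_t)$. On regular draws, $\langle w^\circ,\zeta\rangle\ge1/2$ and $\|\zeta\|\le4\sqrt m$, while $\|w^\circ\|\le\sqrt{R+2}$. Conditioned on regularity, the distribution therefore has margin at least $1/(8\sqrt{m(R+2)})\ge\gamma$.

The conditioned distribution is within total variation $p_0$ of $P_\theta$. So when the protocol is run on $P_\theta$, its output has $P_\theta$-error at most $\gamma+p_0\le2\gamma$ with probability at least $2/3-np_0$.

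*An accurate vector must be correlated with $a_R$.* Let $(w_{\mathrm b},w)$ have error at most $2\gamma$, where $w_{\mathrm b}$ is the bias coordinate. Its error conditioned on any index $t$ is at most $2\gamma(R+1)<\kappa/4\le1/24$. The index $t=0$ gives $\langle a_0,w\rangle>w_{\mathrm b}$. For $t\ge1$, let $w^{(t)}$ be the restriction of $w$ to blocks $t-1,t$. An error occurs when $\langle\tilde x,w\rangle\ge\lambda w_{\mathrm b}$, and Lemma 2 rules out two cases.

- If $\|w^{(t)}\|\ge\lambda w_{\mathrm b}$, the conditional error is at least $\frac12\Pr[\mathcal N(0,1)\ge1]>1/24$.
- If $g\langle v_t,w\rangle\ge\lambda w_{\mathrm b}$, the conditional error is at least $\kappa\big(\frac12-\Pr[|\mathcal N(0,1)|>2g]\big)\ge\kappa/4$.

Hence $w_{\mathrm b}>\|w^{(R)}\|/\lambda\ge0$, and telescoping gives
$$\langle a_R,w\rangle>w_{\mathrm b}\Big(1-\frac{\sqrt2R\lambda}g\Big)>\frac{w_{\mathrm b}}2>\frac{\|w_R\|}{2\lambda},\tag{9}$$
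where $w_R$ is block $R$ of $w$.

*The output is not correlated with $a_R$.* If $w$ is independent of $a_R$, then $\langle a_R,w\rangle>\|w_R\|/(2\lambda)$ has probability at most $4\lambda^2/m\le1/24$ by Chebyshev's inequality. Combining this with (8), (9), and Lemma 4 gives
$$\frac23-2ne^{-D^2}\le\frac1{24}+\frac18+2nr\sqrt\Lambda\,\gamma^{k/16}.$$
Since $e^{-D^2}\le\gamma^{k/16}$, we obtain $8nr\sqrt\Lambda\ge\gamma^{-k/16}$. The theorem follows from the lower bound on $k$ in (8) and from $2g\le96rD$. ∎

**Remark 2 (Round-sample tradeoff).** If $n\Lambda\le\gamma^{-K}$ with $K\ge1$, Theorem 3 forces
$$r\ge\frac{\gamma^{-1/(256K)}}{96\ln(1/\gamma)}.$$
In particular, no such protocol has both polynomially many clients and $\gamma^{-o(1)}$ rounds.

**Remark 3.** The same bounds apply to the following two problems, when they must be solved with probability $2/3$.

- Minimizing the hinge loss $(1-y\langle w,x\rangle)_+$ over $\|w\|\le1/\gamma$ to excess risk $\gamma$. Under margin $\gamma$, the minimum is zero and the loss dominates the error.
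- Minimizing the logistic loss over $\|w\|\le\ln(4/\gamma)/\gamma$ to excess risk $\gamma/4$. The minimum is at most $\gamma/4$ and each error costs at least $\ln2$, so the output has error at most $\gamma$.

## V. Conclusions

We showed that locally private convex learning cannot be done in a few rounds with polynomially many clients, which answers the question of [7] for convex optimization. For general losses in high dimension, the number of rounds is determined up to a constant factor, and accelerated gradient descent is optimal among all protocols. The proofs encode a hard instance so that its objective is preserved while its structure is hidden from the clients.

Three cases remain open. Theorem 1 requires $d\gtrsim r^3\log(6nr\Lambda)$, so it does not give the optimal rate in lower dimension. We have no upper bound matching the exponent in Theorem 3. Finally, Theorem 3 concerns learners that output a halfspace with error $\gamma$, and it does not cover constant error or arbitrary output classifiers.

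## Appendix: Proof of Lemma 4

Fix a round $s$, a client $i$, and a transcript $\pi$ of $s-1$ rounds. For a possible next message $\mu$ of client $i$, let
$$\hat q(\mu|z)=\min\{q_i(\pi,\mu|z),\ \Lambda\bar q_i(\pi,\mu)\}.$$
Define three nonnegative vectors indexed by $\mu$:
$$A(\mu)=P_\theta\,q_i(\pi,\mu|\cdot),\qquad\hat A(\mu)=P_\theta\,\hat q(\mu|\cdot),\qquad B(\mu)=P^{(s)}\hat q(\mu|\cdot).$$
Note that $\|A\|_1=P_\theta\,q_i(\pi|\cdot)$. By (1) and the independence of the records, the real messages of round $s$ are independent given $\theta$ and $\Pi_{s-1}=\pi$. The message of client $i$ has law $A/\|A\|_1$.

The simulated transcript starts from the same seed. In round $s$, it draws the messages independently from the laws $B/\|B\|_1$, using a fixed message when $B=0$. This round uses only $a_1,\dots,a_s$. Consequently, $(a_s,\dots,a_R)$ is independent of $(\tilde\Pi_{s-1},a_1,\dots,a_{s-1})$, and $\tilde\Pi_r$ is independent of $a_R$.

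While the two transcripts agree, couple each client's two messages maximally. They differ with probability at most $\min\{1,\|A-B\|_1/\|A\|_1\}$. For any $\xi>0$, this is at most
$$\underbrace{\frac{\|A-\hat A\|_1}{\|A\|_1}}_{(a)}+\underbrace{\mathbb 1\{\|A\|_1<\xi\bar q_i(\pi)\}}_{(b)}+\underbrace{\frac{\|\hat A-B\|_1}{\xi\bar q_i(\pi)}}_{(c)}.\tag{10}$$
If $\bar q_i(\pi)=0$, then $\hat A=B=0$ and we read (c) as zero. We need (10) only when $\Pi_{s-1}=\tilde\Pi_{s-1}$. Since its terms are nonnegative, we may average (a) and (b) over the real transcript and (c) over the simulated one.

Term (a) is at most the conditional probability, given $\theta$ and $\pi$, that $q_i(\Pi_s|Z_i)>\Lambda\bar q_i(\Pi_s)$. By Definition 2, its expectation is at most $\omega$.

For term (b), condition on $\theta$ and the seed. By (1), its expectation is at most
$$\xi\sum_\pi\bar q_i(\pi)\prod_{j\ne i}P_\theta\,q_j(\pi|\cdot)=\xi,$$
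because the summand is the law of the transcript when client $i$ follows its reference strategy.

For term (c), let $h_\mu=\hat q(\mu|\cdot)/(\Lambda\bar q_i(\pi,\mu))$ whenever the denominator is positive. The other messages contribute nothing. Each $h_\mu$ takes values in $[0,1]$ and is determined by $\pi$ and $\mu$. We have
$$(c)=\frac\Lambda\xi\sum_\mu\frac{\bar q_i(\pi,\mu)}{\bar q_i(\pi)}\,\big|P_\theta h_\mu-P^{(s)}h_\mu\big|,$$
and the weights sum to one. Given $\tilde\Pi_{s-1}=\pi$ and $a_1,\dots,a_{s-1}$, the remaining vectors are still independent and uniform. Lemma 3 therefore bounds the expectation of (c) by $\Lambda\eta/\xi$.

Taking $\xi=\sqrt{\Lambda\eta}$ and summing over the $n$ clients and $r$ rounds completes the proof. ∎
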